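\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Minimax rates for online jump and kink detection:\\ Two windows suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"uselitz, Li and Munk proposed FLOC, a constant-memory online detector for a
change in a linear trend observed in Gaussian noise. Their main theorem states
that it locates a \emph{jump} at rate $\log(n)/n$ and a \emph{kink} at rate
$(\log(n)/n)^{1/3}$. We give a short proof for the same detector, tuning and
parameter spaces. One variance bound controls both test statistics. After the
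change, their means at the ends of successive bins form arithmetic progressions,
and comparing two terms shows that an alarm must occur. The comparison also
covers changes in level and slope that offset each other, where the original
argument is not uniform. Such changes show that the numerical constants in the
original statement are too small, and we supply valid ones. The matching lower
bounds follow from the pigeonhole principle and the Cauchy--Schwarz inequality.
\end{abstract}

Keywords: Change point, stopping time, minimax rate, moving sum, segmented
regression.

\medskip

MSC2020 subject classifications: Primary 62L12, 62C20; secondary 62J05.

\section{Introduction}

A rule that watches a data stream for a change has to trade the risk of stopping
too early against the delay of stopping late. The theory of this trade-off goes
back to \citet{Page54} and \citet{Lord71}, and was extended to general models by
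\citet{Lai98}. On a finite horizon, both errors can be measured at once by the
squared distance between the alarm and the change point
\citep[Chapter~6]{KoKo11}.

\citet{HLM25}, abbreviated HLM below, studied this risk for a linear trend whose
level, slope, or both may change. Their Fast Limited-memory Optimal Change (FLOC)
detector stores only a fixed number of running sums. The purpose of this note is
to prove its minimax rate optimality as simply as we can.

\subsection{Model and main results}

We observe, one at a time,
\begin{equation}\label{eq:model}
X_i=f_\theta(i/n)+\varepsilon_i,\quad i=1,\dots,n,\qquad
f_\theta(x)=
\begin{cases}
\alpha_-+\beta_-(x-\tau), & x\le\tau,\\
\alpha_++\beta_+(x-\tau), & x>\tau,
\end{cases}
\end{equation}
where the $\varepsilon_i$ are independent standard Gaussian variables and
$\theta=(\tau,\alpha_-,\alpha_+,\beta_-,\beta_+)$. Put
\[
\nu\coloneqq n\tau,\qquad a\coloneqq\alpha_+-\alpha_-,\qquad
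b\coloneqq\beta_+-\beta_-.
\]
For a fixed $\delta_0\in(0,1/2)$, the classes of jumps and of kinks are
\begin{align*}
\Theta^J&\coloneqq\{\theta:\ \delta_0\le\tau\le1-\delta_0,\ |a|\ge\delta_0\},\\
\Theta^K&\coloneqq\{\theta:\ \delta_0\le\tau\le1-\delta_0,\ |a|<\delta_0\le|b|\}.
\end{align*}
An \emph{online detector} is a random variable $\hat\tau$ such that $n\hat\tau$
is a stopping time, with values in $\{1,\dots,n\}$, for the filtration
$\mathcal F_m=\sigma(X_1,\dots,X_m)$. Its normalized risks are
\[
R_J(\hat\tau,\theta)\coloneqq
\Bigl(\frac{n}{\log n}\Bigr)^{2}\E_\theta\bigl[(\hat\tau-\tau)^2\bigr],\qquad
R_K(\hat\tau,\theta)\coloneqq
\Bigl(\frac{n}{\log n}\Bigr)^{2/3}\E_\theta\bigl[(\hat\tau-\tau)^2\bigr].
\]
This note contains three results.
\begin{enumerate}[label=\roman*.]
\item We prove the main theorem of HLM (their Theorem~1): for FLOC, $R_J$ is
bounded uniformly on $\Theta^J$ and $R_K$ is bounded uniformly on $\Theta^K$
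(Theorem~\ref{t:upper}). The proof takes about a page. Table~\ref{tab:steps}
lists the steps that it replaces.
\item Our statement departs from theirs in one respect, the numerical values of
the two bounds. We do not prove the values printed in HLM, because they are false
for every admissible tuning (Proposition~\ref{p:constants}).
\item We prove the matching lower bounds (their Theorem~5) by one direct argument
for both types of change, with explicit constants (Theorem~\ref{t:lower}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{The two proofs of the upper bounds.}\label{tab:steps}
\medskip
\begin{tabular}{@{}p{0.12\linewidth}p{0.43\linewidth}p{0.37\linewidth}@{}}
\toprule
& HLM & This note\\
\midrule
Noise & One event for each detector, with separate bounds for the window noise and
the fitted line & One tail bound for the whole statistic, shared by both
detectors\\[3pt]
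Fitted line & Tail bounds for intercept and slope, then a supremum norm bound at
two accuracies & A factor $1+o(1)$ in the variance\\[3pt]
Signal & Three lower estimates at a single time, two of them for $n$ large
depending on $\theta$ & The difference of two exact means, uniformly in
$\theta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Upper bounds}
The only earlier proof for FLOC that we know of is the one in HLM. We keep its
outer frame, which is to bound the delay on an event of high probability and to
bound the loss by one elsewhere. The piecewise constant case is treated by
\citet[Chapter~6]{KoKo11} and, under a false alarm constraint, by \citet{Yu23}.
For offline segmented regression, \citet{Chen21} studies the rates for jumps and
kinks, and \citet{KOC22} analyze a moving sum procedure. Our comparison of two
windows is related to the work of \citet{GF23}, who use differences of local sums
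as offline test statistics for piecewise polynomials. Here the difference appears
only in the analysis.

\paragraph{Lower bounds}
HLM argue by contradiction, adapting \citet[Theorem~6.12]{KoKo11}. We instead
pick a block of time in which an alarm is unlikely under pure noise, and place
the change there. This idea is taken from \citet{Lai98}. \citet{LTV21} apply it
to non-stationary changes, and versions with disjoint blocks appear in
\citet[Appendix~B.3]{BK25} and \citet[Section~7]{SR26}. In place of Lai's
truncation of the likelihood ratio we use its second moment, which is also a
standard device (see e.g.\ \citealp{BL96}). We claim no novelty for either
ingredient.

\subsection{Organization and notation}

Sections~\ref{s:upper} and~\ref{s:lower} state the upper and lower bounds,
Section~\ref{s:proofs} proves them, and Section~\ref{s:discussion} comments on the
assumptions. We write $\|\cdot\|$ for the Euclidean norm, $\sd$ for the standard
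deviation and $\mathbb I$ for an indicator. Unless $\theta$ is said to be fixed,
the terms $\mathcal O(\cdot)$, $o(\cdot)$ and ``for large $n$'' depend only on
$\delta_0$ and on the tuning constant $c$ below.

\section{FLOC: Statistical theory}\label{s:upper}

\subsection{Risk bounds}

We recall the detector and its tuning from HLM, rounding sizes up to integers.
Fix $c\in(0,\delta_0)$ and set
\[
k\coloneqq\lceil cn\rceil,\qquad
N_J\coloneqq\Bigl\lceil\frac{500\log n}{c^2}\Bigr\rceil,\qquad
N_K\coloneqq\Bigl\lceil\Bigl(\frac{300\,n^2\log n}{c^2}\Bigr)^{1/3}\Bigr\rceil.
\]
Let $\hat f_-$ be the least squares line through the points $(i/n,X_i)$, $i\le k$,
and let $Y_i\coloneqq X_i-\hat f_-(i/n)$. At a time $m$ with $k<m\le n$, the two
test statistics are
\begin{align*}
J_m&\coloneqq\frac1{M_J}\sum_{i=1}^{M_J}Y_{m-M_J+i},
& M_J&\coloneqq2N_J+(m\bmod N_J),\\
K_m&\coloneqq\frac{\sum_{i=1}^{M_K}i\,Y_{m-M_K+i}}{\sum_{i=1}^{M_K}i^2},
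& M_K&\coloneqq2N_K+(m\bmod N_K).
\end{align*}
Let $n\hat\tau_{J,n}$ be the first $m>k$ with $|J_m|\ge4c/5$, and let
$n\hat\tau_{K,n}$ be the first $m>k$ with $|K_m|\ge4c/(5n)$. If there is no such
$m$, the detector in question equals $1$. FLOC is
$\hat\tau_n\coloneqq\min(\hat\tau_{J,n},\hat\tau_{K,n})$.

\begin{theorem}\label{t:upper}
In the model \eqref{eq:model}, for every $c\in(0,\delta_0)$ and all large $n$:
\begin{enumerate}[label=\roman*.]
\item $\displaystyle\sup_{\theta\in\Theta^J}R_J(\hat\tau_{J,n},\theta)
\le r_J^*\coloneqq39^2\,(500/c^2)^2+1$.
\item $\displaystyle\sup_{\theta\in\Theta^K}R_K(\hat\tau_{K,n},\theta)
\le r_K^*\coloneqq6^2\,(300/c^2)^{2/3}+1$.
\item Both inequalities remain true with $\hat\tau_n$ as the detector.
\end{enumerate}
\end{theorem}

Behind the proof (Section~\ref{s:proofs}) is the fact that the mean residual after
the change is an affine function of time. A single window can miss this function,
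since it may cross zero inside the window. But an affine function that is small
at two well separated places has both a small slope and a small initial value,
and so it describes neither a kink nor a jump.

\subsection{Size of the constants}

HLM state Theorem~\ref{t:upper} with the values
\begin{equation}\label{eq:printed}
r_J^*=1500^2\,\delta_0^{-4}+1,\qquad r_K^*=8100^{2/3}\,\delta_0^{-4/3}+1.
\end{equation}
Their calculation bounds the delay by three bins, which gives \eqref{eq:printed}
with $c$ in place of $\delta_0$. It requires $n$ to be large in terms of $|b|$ for
a jump, and in terms of $|b/a|$ for a kink with $a\ne0$. Neither quantity is
bounded on its class. The next result recovers the outcome of that calculation for
fixed $\theta$ and shows what fails for the supremum. It is not needed for either
theorem.

\begin{proposition}\label{p:constants}
Let $c\in(0,\delta_0)$.
\begin{enumerate}[label=\roman*.]
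\item For each fixed $\theta$ in $\Theta^J$ and in $\Theta^K$, respectively,
\[
\limsup_{n\to\infty}R_J(\hat\tau_{J,n},\theta)\le1500^2c^{-4},\qquad
\limsup_{n\to\infty}R_K(\hat\tau_{K,n},\theta)\le8100^{2/3}c^{-4/3},
\]
and the same holds for $\hat\tau_n$.
\item The maximal risks satisfy
\begin{align*}
\liminf_{n\to\infty}\sup_{\theta\in\Theta^J}R_J(\hat\tau_{J,n},\theta)
&\ge\max\bigl\{2200^2\,\delta_0^{-4},\ 700^2\,c^{-2}\delta_0^{-2}\bigr\},\\
\liminf_{n\to\infty}\sup_{\theta\in\Theta^K}R_K(\hat\tau_{K,n},\theta)
&\ge\max\bigl\{8800^{2/3}\,\delta_0^{-4/3},\ 30\,c^{-1/3}\delta_0^{-1}\bigr\}.
\end{align*}
\end{enumerate}
\end{proposition}

The first entries of the two maxima exceed \eqref{eq:printed}. For $c$ close to
$\delta_0$ they still do so after $\delta_0$ is replaced by $c$ in
\eqref{eq:printed}. The second entries show that valid constants must depend
on~$c$.

\section{Lower risk bounds}\label{s:lower}

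No online detector improves on the rates of Theorem~\ref{t:upper}.

\begin{theorem}\label{t:lower}
In the model \eqref{eq:model}, with infima over all online detectors,
\[
\liminf_{n\to\infty}\inf_{\hat\tau}\sup_{\theta\in\Theta^J}R_J(\hat\tau,\theta)
\ge(2\delta_0)^{-4},\qquad
\liminf_{n\to\infty}\inf_{\hat\tau}\sup_{\theta\in\Theta^K}R_K(\hat\tau,\theta)
\ge(2\delta_0)^{-4/3}.
\]
\end{theorem}

A detector stops only once, so among many disjoint blocks of time there is one in
which it rarely stops under pure noise. The proof shows that a change in the
middle of that block produces too little evidence, before the block ends, to make
stopping there likely.

\section{Proofs}\label{s:proofs}

Throughout, the departure of the signal from the pre-change line is denoted by
\[
g_i\coloneqq\Bigl(a+b\,\frac{i-\nu}{n}\Bigr)\,\mathbb I(i>\nu).
\]

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $(T_m,N,M)$ stand for either $(J_m,N_J,M_J)$ or $(nK_m,N_K,M_K)$, so that the
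threshold is $0.8c$ in both cases. Take $n$ so large that $39N\le k\le\delta_0n$
for both bin sizes. We have $T_m=\sum_{i=1}^Mw_iY_{m-M+i}$, where $w_i=1/M$ or
$w_i=ni/\sum_{j\le M}j^2$. Since $M\ge2N$ and $\sum_{j\le M}j^2\ge M^3/3$,
\begin{equation}\label{eq:weights}
\|w\|^2\le\max\Bigl\{\frac1{2N_J},\,\frac{3n^2}{8N_K^3}\Bigr\}
\le\frac{c^2}{800\log n}.
\end{equation}

\paragraph{The noise}
As $k\le\nu$, the fitted line is unbiased for the pre-change line, and hence
$\E_\theta Y_i=g_i$. The variance formula of simple linear regression gives
\[
\Var\hat f_-(i/n)=\frac1k+\frac{12\,(i-(k+1)/2)^2}{k^3-k}=\mathcal O(1/n),
\qquad 1\le i\le n.
\]
By the triangle inequality in $L^2$, and since $\sum_iw_i\le\sqrt M\,\|w\|$ and
$M=o(n)$,
\[
\sd(T_m)\le\|w\|+\mathcal O(n^{-1/2})\sum_iw_i\le(1+o(1))\,\|w\|.
\]
For large $n$, therefore, $T_m$ is Gaussian with variance at most
$c^2/(600\log n)$. It differs from its mean $\mu_m$ by $0.1c$ or more with
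probability at most $2e^{-3\log n}$. Let $\mathcal A$ be the event that
$|T_m-\mu_m|<0.1c$ for both statistics and all $m$. Then
$\P_\theta(\mathcal A^c)\le4n^{-2}$, and on $\mathcal A$
\begin{equation}\label{eq:rule}
|\mu_m|\le0.7c\ \Longrightarrow\ |T_m|<0.8c,\qquad
|\mu_m|\ge0.9c\ \Longrightarrow\ |T_m|>0.8c.
\end{equation}
In particular, on $\mathcal A$ neither detector stops at a time $m\le\nu$, where
$\mu_m=0$.

\paragraph{The means}
Let $s$ be the multiple of $N$ with $-1<s-\nu\le N-1$. For $q=0,\dots,36$ put
$m_q\coloneqq s+(q+2)N$, so that $m_q\le\nu+(q+3)N\le n$. The window at time $m_q$
consists of the indices $s+qN+i$, $1\le i\le2N$, all of which exceed $\nu$. Summing
$w_i\,g_{s+qN+i}$ gives two arithmetic progressions in $q$:
\begin{align}
\mu_{m_q}&=a+\frac bn\Bigl(s-\nu+N+\frac12+qN\Bigr)
&&\text{for }T=J,\label{eq:meanJ}\\
\mu_{m_q}&=b+\frac{3\,\bigl(na+b\,(s-\nu+qN)\bigr)}{4N+1}
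&&\text{for }T=nK.\label{eq:meanK}
\end{align}

\paragraph{For a jump}
Let $\theta\in\Theta^J$. Suppose that the terms $q=0$ and $q=36$ of
\eqref{eq:meanJ} both have modulus less than $0.9c$. Subtracting them gives
$36N|b|/n<1.8c$, and so
\[
|a|\le|\mu_{m_0}|+2N|b|/n<0.9c+0.1c<\delta_0,
\]
which is impossible. Thus one of them has modulus at least $0.9c$. By
\eqref{eq:rule}, on $\mathcal A$,
\[
\tau<\hat\tau_n\le\hat\tau_{J,n}\le\tau+39N_J/n.
\]

\paragraph{For a kink}
Let $\theta\in\Theta^K$. The terms $q=0$ and $q=3$ of \eqref{eq:meanK} differ by
$9N|b|/(4N+1)\ge1.8|b|>1.8c$. Thus one of them has modulus at least $0.9c$. By
\eqref{eq:rule}, on $\mathcal A$,
\[
\tau<\hat\tau_n\le\hat\tau_{K,n}\le\tau+6N_K/n.
\]

\paragraph{The risk}
Outside $\mathcal A$ the loss is at most one. The mean squared errors of
$\hat\tau_{J,n}$ and $\hat\tau_n$ on $\Theta^J$ are therefore at most
$(39N_J/n)^2+4n^{-2}$, and those of $\hat\tau_{K,n}$ and $\hat\tau_n$ on $\Theta^K$
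are at most $(6N_K/n)^2+4n^{-2}$. After normalization these bounds converge to
$r_J^*-1$ and $r_K^*-1$, which proves all three parts.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:constants}]
We keep the notation of the previous proof.

\paragraph{Part i}
Fix $\theta$ and take $q=0$. For a jump, \eqref{eq:meanJ} converges to $a$. For a
kink, the modulus of \eqref{eq:meanK} tends to infinity if $a\ne0$, and is at least
$|b|\bigl(1-3/(4N+1)\bigr)$ if $a=0$. So $|\mu_{m_0}|\ge0.9c$ eventually, and the
factors $39$ and $6$ above may be replaced by $3$.

\paragraph{Part ii, first entries}
Take $\nu=\lfloor n/2\rfloor$ and $(a,b)=(-\gamma D,\,\gamma n)$, where
\begin{align*}
D&=\lfloor1100\,\delta_0^{-2}\log n\rfloor,&\gamma&=\delta_0/D
&&\text{for a jump},\\
D&=\lfloor(1100\,\delta_0^{-2}n^2\log n)^{1/3}\rfloor,&\gamma&=\delta_0/n
&&\text{for a kink}.
\end{align*}
For large $n$ these parameters lie in $\Theta^J$ and $\Theta^K$, respectively. In
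both cases $g_{\nu+t}=\gamma(t-D)$ for $t\ge1$, and $\gamma^2D^3\le1100\log n$. The
positive and negative parts of $(g_i)_{i<\nu+2D}$ each have squared norm
$\gamma^2\sum_{t<D}t^2\le\gamma^2D^3/3$. They contribute to $\mu_m$ with opposite
signs, because the weights are nonnegative. The Cauchy--Schwarz inequality and
\eqref{eq:weights} now give
\[
\mu_m^2\le\frac{c^2}{800\log n}\cdot\frac{1100\log n}{3}<(0.7c)^2
\qquad\text{for all }m<\nu+2D.
\]
By \eqref{eq:rule}, the delay on $\mathcal A$ is at least $2D$ observations. The
mean squared error is thus at least $(2D/n)^2(1-4n^{-2})$, and normalizing gives
the first entries.

\paragraph{Part ii, second entries}
Keep the same $\nu$. For $(a,b)=(\delta_0,0)$ and $T=J$, we have
$0\le\mu_{\nu+t}\le\delta_0t/(2N_J)$. For $(a,b)=(0,\delta_0)$ and $T=nK$, we have
$w_i\le3n/M^2\le n/N_K^2$, so $0\le\mu_{\nu+t}\le\delta_0t^2/N_K^2$. By
\eqref{eq:rule}, the delays on $\mathcal A$ are at least $1.4cN_J/\delta_0$ and
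$(0.7c/\delta_0)^{1/2}N_K$ observations, respectively. It remains to square and
normalize, using $0.7\cdot300^{2/3}>30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\alpha_-=\beta_-=0$. Take $(a,b)=(\delta_0,0)$ and $p=0$ for a jump, and
$(a,b)=(0,\delta_0)$ and $p=1$ for a kink. Then $X_i=g_i+\varepsilon_i$, with
$g_{\nu+t}=\delta_0(t/n)^p$ for $t\ge1$. For every integer $\nu$, the choice
\[
d\coloneqq\Bigl\lfloor n\Bigl(\frac{\log n}{4\delta_0^2n}\Bigr)^{1/(2p+1)}\Bigr\rfloor
\qquad\text{gives}\qquad
\sum_{i\le\nu+d}g_i^2\le\delta_0^2\,n\,(d/n)^{2p+1}\le\tfrac14\log n.
\]
Let $n$ be large, so that $1\le d\le\delta_0n$, and let $\nu$ range over the $L$
multiples of $2d$ in $[\delta_0n,(1-\delta_0)n]$. Since $L$ is of order $n/d$, we
have $n^{1/4}/L\to0$.

Let $\hat\tau$ be any online detector, and let $\P_0$ be the law of pure noise. The
events $\mathcal B_\nu\coloneqq\{|n\hat\tau-\nu|<d\}$ are disjoint, so
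$\P_0(\mathcal B_\nu)\le1/L$ for some $\nu$. Let $\theta$ have this change point.
Because $n\hat\tau$ is a stopping time, $\mathcal B_\nu\in\mathcal F_{\nu+d}$. On
this $\sigma$-algebra, $\P_\theta$ has the $\P_0$-density
\[
\Lambda=\exp\Bigl\{\sum_{i\le\nu+d}\bigl(g_iX_i-g_i^2/2\bigr)\Bigr\},
\qquad\text{with}\qquad
\E_0[\Lambda^2]=\exp\Bigl\{\sum_{i\le\nu+d}g_i^2\Bigr\}\le n^{1/4}.
\]
By the Cauchy--Schwarz inequality,
$\P_\theta(\mathcal B_\nu)=\E_0[\Lambda\,\mathbb I(\mathcal B_\nu)]
\le(n^{1/4}/L)^{1/2}=o(1)$, uniformly in $\hat\tau$. Consequently
\[
\E_\theta\bigl[(\hat\tau-\tau)^2\bigr]
\ge\Bigl(\frac dn\Bigr)^2\P_\theta(\mathcal B_\nu^c)
\ge(1-o(1))\Bigl(\frac{\log n}{4\delta_0^2n}\Bigr)^{2/(2p+1)}.\qedhere
\]
\end{proof}

\section{Discussion}\label{s:discussion}

Theorems~\ref{t:upper} and~\ref{t:lower} together show that FLOC attains the
minimax rates on all of $\Theta^J$ and $\Theta^K$, with no restriction on the
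relative size or sign of the changes in level and slope. The constants are not
sharp. We have not treated the further results of HLM on identifying the type of a
change and on computational cost.

The proof of Theorem~\ref{t:upper} also shows where the assumptions enter.
Gaussianity is used once, in the tail bound for a linear combination of the
errors. The theorem therefore holds unchanged for independent errors with
$\E e^{t\varepsilon_i}\le e^{t^2/2}$ for all $t\in\mathbb R$. For a general amount
$k\le\delta_0n$ of historical data, the fitted line has variance
$\mathcal O(n^2/k^3)$, so it is negligible for a detector with bin size $N$ as soon
as $Nn^2/k^3\to0$. This accounts for the orders $n^{2/3}\log^{1/3}n$ and
$n^{8/9}\log^{1/9}n$ that HLM point out for the jump and the kink detector.

\end{document}
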